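# A Neuron-wise Grönwall Inequality for Mean-Field NNs: Sharp Spectral Conditions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width fluctuations of a mean-field two-layer network are governed by the linear system $\dot\Delta_t=(D_t-H_t)\Delta_t$, where $D_t$ acts on each neuron separately and $H_t$ is a PSD kernel. Grönwall's inequality takes the worst neuron at each time and then integrates. We ask what happens in the opposite order, when each neuron has total curvature at most $\kappa$.

For every $\kappa>0$, the worst-case growth up to time $T$ is $\exp(\Theta_\kappa(\sqrt T))$. For a fixed interaction Hessian with eigenvalues $\lambda_j$, it is $\exp(\Theta_\kappa(\mathsf h(T)))$, where $\mathsf h(T)=\#\{j:T\lambda_j\ge j\}$. Polynomial bounds therefore hold exactly when the spectrum decays geometrically. We also find the worst growth rate in units of $\|H\|$, within a factor of 4 for all $\kappa$. For small $\kappa$ it has order $e^{-2\pi/\kappa}$.

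## 1 Introduction

We use the setting of Glasgow and Bruna [3]. A network $f_\rho(x)=\mathbb E_{w\sim\rho}\,\sigma(w^\top x)$ is trained by gradient flow on the square loss. Each neuron of the width-$m$ network is coupled to the mean-field characteristic $\xi_t$ with the same initialization. By [5], the differences satisfy
$$\tfrac{d}{dt}\Delta_t=D_t\Delta_t-H_t\Delta_t+\boldsymbol\epsilon_t,\tag{$\star$}$$
where $D_t$ is the local Hessian, $H_t$ is the interaction Hessian, and $\boldsymbol\epsilon_t$ collects sampling and higher-order errors. Bounds on the solution map $\Psi_{t,s}$ of $D_t-H_t$ yield quantitative propagation of chaos [3, Section 1.1].

Following Question 2 of [3], a *system* consists of a probability space $(\mathcal X,\rho)$ of neurons and two measurable families of operators on $\mathcal H=L^2(\rho;\mathbb R^d)$:
$$(D_t\Delta)(x)=D_t(x)\Delta(x),\qquad (H_t\Delta)(x)=\mathbb E_{y\sim\rho}H_t(x,y)\Delta(y).$$
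Here $D_t(x)$ is symmetric, $\|D_t(x)\|\le1$, $\|H_t(x,y)\|\le1$ and $H_t\succeq0$.

**Notation.** We write $|\cdot|$ for the norm of $\mathbb R^d$, and $\|\cdot\|$ for Hilbert space and operator norms. We set $a_t(x):=\|D_t(x)\|$ and identify scalar functions with multiplication operators. The solution map of $D_t$ alone is $J_{t,s}$, and $J:=\sup_x\sup_{s\le t}\|J_{t,s}(x)\|\ge1$ is the quantity $J_{\max}$ of [3]. The Fourier transform is $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$. Constants with a subscript depend only on that subscript.

### 1.1 Exchanging the Supremum and the Integral

Since $H_t\succeq0$, Grönwall's inequality gives $\log\|\Psi_{T,0}\|\le\int_0^T\sup_xa_t(x)\,dt$. This is of order $T$ when neurons cross a curved region one after another, even if each crosses only once. Define instead the *budget*
$$\kappa:=\sup_x\int_0^\infty a_t(x)\,dt .\tag{1.1}$$
On a finite horizon, set $D_t=0$ outside it. Note that $J\le e^\kappa$.

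**Question 1.** *Can Grönwall's inequality be applied one neuron at a time? That is, how large can $\|\Psi_{T,0}\|$ be for a given budget, and which property of the interaction Hessian decides this?*

### 1.2 Earlier Conditions and Counterexamples

The closest work is [3]. Its Volterra criteria require certain integrals of $D_tJ_{t,s}$ to total at most 2, and its low-rank bounds grow with $t-s$. Its counterexample (Proposition 7) shows that bounded $J$ does not suffice. That example uses cancellation in $\int D_t\,dt$ and has infinite budget, so it leaves Question 1 open.

The polynomial bounds of [5] assume local strong convexity and incoherence. The uniform-in-time bounds of [4] assume that the square root of the excess loss is integrable, which controls $\int\sup_xa_t(x)\,dt$; see [1] for an earlier asymptotic result. Wang and Yang [9] prove matching lower bounds under slower loss decay, using one group of neurons that accumulates unbounded curvature.

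Several of our tools are classical. Section 3.1 is a loop-shifting and small-gain argument in the spirit of Zames [10]. Section 4.1 exploits the logarithmic divergence behind the unboundedness of triangular truncation [6], and Claim 11 is a form of the roughness of exponential dichotomies [2]. The exponentially small rate in Section 4.2 arises as it does for weakly coupled bound states in two dimensions [8].

### 1.3 Contributions and Outline

For $\lambda_1\ge\lambda_2\ge\dots\ge0$, let
$$\mathsf h(T):=\#\{j\ge1:\ T\lambda_j\ge j\}.$$
This is the Hirsch index [7] of the sequence $(T\lambda_j)$.

**Theorem 1.** *Let $\kappa>0$.*

*(a) Suppose a system has budget at most $\kappa$, and $H_t\preceq H$ for all $t$, where $H$ is compact with eigenvalues $(\lambda_j)$. Then*
$$\log\|\Psi_{t,s}\|\le21(1+\kappa)^2J\log(4J)\,\big(1+\mathsf h(t-s)\big).$$

*(b) There are $c_\kappa,C_\kappa>0$ with the following property. For every nonincreasing $\lambda_j\ge0$ with $0<\sum_j\lambda_j\le1$, there is a system with $d=1$, budget at most $\kappa$, and constant $H_t\equiv H$ having exactly these nonzero eigenvalues, such that*
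$$\log\|\Psi_{T,0}\|\ge c_\kappa\,\mathsf h(T)\qquad\text{for every $T$ with }\mathsf h(T)\ge C_\kappa .$$

For this class of systems, we obtain a condition that is both sufficient and necessary, as asked in Q2.1 and Q2.2 of [3].

**Corollary 2.** *Fix $\kappa>0$ and a spectrum as in (b). Consider all systems with budget at most $\kappa$ and a constant $H$ with that spectrum.*

1. *All of them have bounded $\Psi$ if and only if $H$ has finite rank.*
2. *All of them have polynomially bounded $\Psi$ if and only if $\lambda_j\le Ae^{-bj}$ for some $A,b>0$.*
3. *If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, the worst-case growth is $\exp(\Theta(T^{1/(1+\alpha)}))$.*

*Proof.* Item 1 holds because $\mathsf h(T)$ increases to the rank, and item 3 because $\mathsf h(T)\asymp T^{1/(1+\alpha)}$. For item 2, geometric decay gives $\mathsf h(T)=O(\log T)$. Conversely, a polynomial bound for the system in (b) forces $\mathsf h(T)\le A\log(2+T)$ for some $A$. Taking $T=j/\lambda_j$ gives $j/\lambda_j\ge e^{j/A}-2$ whenever $\lambda_j>0$. □

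No budget is therefore small enough to prevent growth. The next result measures the effect of $\kappa$. Let $\Psi^*_\kappa(\tau)$ be the supremum of $\|\Psi_{T,0}\|$ over all systems with constant $H$ and budget at most $\kappa$, and all $T$ with $T\|H\|\le\tau$. Define
$$\gamma_\kappa:=\frac{1}{\exp\!\big(\frac{2\pi}{e^\kappa-1}\big)-1}.$$

**Theorem 3.** *For all $\kappa,\tau>0$ and all $\gamma>4\gamma_\kappa$,*
$$e^{\gamma_\kappa\tau}\le\Psi^*_\kappa(\tau)\le C_{\kappa,\gamma}\,e^{\gamma\tau}.$$
*The lower bound holds even if we require $D_t\succeq0$.*

Here $\gamma_\kappa\sim e^{\pi}e^{-2\pi/\kappa}$ as $\kappa\to0$, and $\gamma_\kappa\sim e^\kappa/(2\pi)$ as $\kappa\to\infty$.

**Sufficient conditions.** Section 2 proves Theorem 1(a) from a bound valid for any time-varying $H_t$. It also shows that without spectral assumptions the worst case is $\exp(\Theta_\kappa(\sqrt T))$. Section 3 proves the upper bound in Theorem 3.

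**Lower bounds.** Section 4 proves both lower bounds using traveling waves. As in [3], these concern general systems, and we do not claim that they arise from a network.

## 2 Sufficient Conditions I: A Compressed Grönwall Bound

### 2.1 The General Bound

It is enough to measure curvature on a subspace that carries most of the interaction.

**Proposition 4.** *Consider a system with budget at most $\kappa$. Let $\Pi$ be any orthogonal projection on $\mathcal H$, let $P=I-\Pi$, and set*
$$\mathcal I(s,t):=\int_s^t\big(\|\Pi a_u\Pi\|+\|PH_uP\|\big)\,du .$$
*Then*
$$\|\Psi_{t,s}\|\le(4J)^{1+20(1+\kappa)J\,\mathcal I(s,t)}.$$

*Proof.* Let $\eta:=1/(20(1+\kappa)J)$. Split $[s,t]$ into at most $1+\mathcal I(s,t)/\eta$ intervals on which $\mathcal I\le\eta$, and apply the following claim to each. □

**Claim 5.** *If $\mathcal I(s,t)\le\eta$, then $\|\Psi_{t,s}\|\le4J$.*

*Proof.* Take $\|\Delta_s\|=1$ and $\Delta_u=\Psi_{u,s}\Delta_s$. Decompose $\Delta_u=y_u+c_u$, where
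$$c_u:=-\int_s^u\Pi H_q\Delta_q\,dq,\qquad\text{so that}\qquad\dot y=Dy+Dc-PH\Delta .$$
With suprema and integrals over $[s,t]$, define the finite quantities
$$Y=\big\|\sup_u|y_u(\cdot)|\big\|,\qquad C=\sup_u\|c_u\|,\qquad Z=\sup_u\|\Pi\Delta_u\|,$$
$$E^2=\int\langle\Delta,H\Delta\rangle\,du,\qquad N=\int\|\Pi D\Delta\|\,du .$$

*Step 1: individual neurons.* Since $c_u=\Pi c_u$, we have $\int\|a^{1/2}c\|^2\le\eta C^2$. Also $\|PH\Delta\|^2\le\|PHP\|\langle\Delta,H\Delta\rangle$, so $\int\|PH\Delta\|\le\sqrt\eta E$. Duhamel's formula and Cauchy–Schwarz give, at almost every neuron,
$$\sup_u|y_u|\le J\Big(|\Delta_s|+\sqrt\kappa\Big(\int a|c|^2\Big)^{1/2}+\int|PH\Delta|\Big).$$
Taking $L^2(\rho)$ norms,
$$Y\le J\big(1+\sqrt{\kappa\eta}\,C+\sqrt\eta\,E\big).\tag{2.1}$$
Cauchy–Schwarz also gives $\|\Pi D\Delta\|\le\|\Pi a\Pi\|^{1/2}\|a^{1/2}\Delta\|$. Since $\int\|a^{1/2}y\|^2\le\kappa Y^2$,
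$$N\le\sqrt{\kappa\eta}\,Y+\eta C.\tag{2.2}$$

*Step 2: energy on the range of $\Pi$.* We have $\|P\Delta\|=\|Py\|\le Y$, and therefore
$$\begin{aligned}\tfrac d{du}\|\Pi\Delta\|^2&=2\langle\Pi\Delta,D\Delta\rangle-2\langle\Delta,H\Delta\rangle+2\langle P\Delta,H\Delta\rangle\\&\le2Z\|\Pi D\Delta\|-\langle\Delta,H\Delta\rangle+\|PHP\|Y^2 .\end{aligned}$$
Integrating gives $\max(Z^2,E^2)\le1+\eta Y^2+2NZ$. Hence
$$\max(Z,E)\le S:=1+\sqrt\eta\,Y+2N.$$
The identity $c_u=\Pi\Delta_u-\Pi\Delta_s-\int_s^u\Pi D\Delta$ gives $C\le Z+1+N\le2S$.

*Step 3: combining the estimates.* Put $\delta:=\sqrt\eta\,(1+2\sqrt\kappa)$. Then (2.1) and (2.2) yield
$$Y\le J(1+\delta S),\qquad S\le1+\delta Y+4\eta S.$$
Since $(1+2\sqrt\kappa)^2\le5(1+\kappa)$, we have $\delta^2J\le\frac14$, $\delta\le\frac12$ and $4\eta\le\frac15$. It follows that $S\le2(1+\delta J)\le3J$ and $Y\le J(1+2\delta+2\delta^2J)\le\frac52J$. Thus $\|\Delta_t\|^2\le Z^2+Y^2\le16J^2$. □

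### 2.2 Implications for Bounding $\|\Psi_{t,s}\|$

After compression to finite rank, the supremum and the integral can be exchanged. If $\phi_1,\dots,\phi_k$ is an orthonormal basis of the range of $\Pi$, then
$$\int\|\Pi a_u\Pi\|\,du\le\int\operatorname{tr}(\Pi a_u\Pi)\,du=\sum_{l\le k}\mathbb E_x\Big[|\phi_l(x)|^2\int a_u(x)\,du\Big]\le\kappa k.\tag{2.3}$$

*Proof of Theorem 1(a).* Let $k=\mathsf h(t-s)$, and let $\Pi$ project onto the top $k$ eigenvectors of $H$. Then $\int_s^t\|PH_uP\|\,du\le(t-s)\lambda_{k+1}<k+1$. By (2.3), $\mathcal I(s,t)\le(1+\kappa)(k+1)$. Now apply Proposition 4. □

**Corollary 6.** *Suppose the budget is at most $\kappa$.*

1. *If the ranges of all $H_t$ lie in one subspace of dimension $k$, then $\|\Psi_{t,s}\|\le(4J)^{1+20\kappa(1+\kappa)Jk}$ for all $s\le t$.*
2. *Suppose the system comes from a network on $\mathbb R^d$ whose feature map $\Phi(w)=\sigma(w^\top\cdot)$, valued in $L^2$ of the data, has an $\ell$-Lipschitz derivative. Let $\xi_*$ be any configuration of the neurons, and let $\mathsf h$ be the index of its interaction Hessian $H_*$. Then*
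$$\log\|\Psi_{T,0}\|\le C_\kappa\Big(1+\mathsf h(T)+\ell^2\int_0^T\|\xi_t-\xi_*\|^2\,dt\Big).$$

*Proof.* For item 1, let $\Pi$ project onto the subspace and use (2.3).

For item 2, we have $H_t=G_t^*G_t$ with $G_t\Delta=\mathbb E_x\nabla\Phi(\xi_t(x))\Delta(x)$, and $\|G_t-G_*\|\le\ell\|\xi_t-\xi_*\|$. Thus
$$\|PH_tP\|=\|G_tP\|^2\le2\|PH_*P\|+2\ell^2\|\xi_t-\xi_*\|^2.$$
Choose $\Pi$ from $H_*$ as in the preceding proof. □

**Example.** Section 2.3 of [3] has $n$ scalar neurons, $D_t(i)=\mathbf 1(t\in[i,i+1])$ and a constant rank-one $H$. There Grönwall gives $e^n$ and the Volterra method gives $O(n^2)$. Item 1, with $\kappa=k=1$, gives an absolute constant for all $n$ and all times.

**Remark 1.** Proposition 4 is exponential in $J$, so it does not recover the single-index result of [5], where $J$ grows with the dimension. This dependence cannot be removed. The systems of Section 4.2 have $J=e^\kappa$ and, with $\Pi=0$, $\mathcal I\le\tau$. For large $\kappa$, their growth exponent is about $J\tau/(2\pi)$.

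### 2.3 Arbitrary Interaction Hessians

Without spectral information, we use a diagonal metric of the kind introduced in [3, Sections 3.2–3.3].

**Proposition 7.** *Every system with budget at most $\kappa$ satisfies*
$$\log\|\Psi_{T,0}\|\le\kappa+2\sinh(\kappa)\sqrt{\kappa T}.$$

*Proof.* For $\gamma>0$, let $r_t(x)=\int_0^te^{-\gamma(t-u)}a_u(x)\,du$. Then $0\le r\le\kappa$, $a-\dot r\le\gamma\kappa$ and $\int_0^Tr_t\,dt\le\kappa/\gamma$. Put $v=e^{-r}\Delta$. By positivity of $H$ and the kernel bound,
$$\langle e^{-r}v,He^rv\rangle=\|H^{1/2}\cosh(r)v\|^2-\|H^{1/2}\sinh(r)v\|^2\ge-\mathbb E[\sinh^2r]\,\|v\|^2 .$$
Hence $\frac d{dt}\log\|v\|\le\gamma\kappa+\mathbb E\sinh^2r$. Convexity gives $\sinh^2r\le(r/\kappa)\sinh^2\kappa$, so
$$\log\|\Psi_{T,0}\|\le\kappa+\gamma\kappa T+\sinh^2(\kappa)/\gamma.$$
Optimize over $\gamma$. □

The order $\sqrt T$ is sharp for every $\kappa>0$. To see this, apply Theorem 1(b) with $k=\lfloor\sqrt T\rfloor$ eigenvalues equal to $1/k$, for which $\mathsf h(T)=k$.

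## 3 Sufficient Conditions II: Frequency-Domain Approach

In this section $H_t\equiv H$. We do not use the normalizations $\|D_t(x)\|\le1$ and $\|H(x,y)\|\le1$, so time may be rescaled.

### 3.1 An Exponentially Small Growth Rate

**Proposition 8.** *Suppose $0\preceq H\preceq I$ and the budget is at most $\kappa$. Let $K=e^\kappa$, $\gamma>0$ and $\beta=\frac1{2\pi}\log(1+4/\gamma)$. If $(K-1)\beta<1$, then*
$$\|\Psi_{T,0}\|\le\frac{K(1+\beta)}{1-(K-1)\beta}\,e^{\gamma T}.$$

The condition $(K-1)\beta<1$ is equivalent to $\gamma>4\gamma_\kappa$. This gives the upper bound in Theorem 3.

*Proof.* We subtract a scalar kernel from the semigroup. Let $b=\gamma+1$ and
$$k_0(t)=\tfrac12(e^{-\gamma t}+e^{-bt}),\qquad k(t)=\mathbf 1_{t\ge0}\big(e^{-t(\gamma+H)}-k_0(t)I\big).$$
The function $k$ is continuous and integrable on $\mathbb R$.

*Step 1: the Fourier transform of $k$.* Write $\zeta_p=(i\omega+p)^{-1}$. For $p\in[\gamma,b]$,
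$$\operatorname{Re}\big[(\zeta_p-\zeta_\gamma)\overline{(\zeta_p-\zeta_b)}\big]=(\gamma-p)(b-p)(\gamma b+\omega^2)\,|\zeta_p\zeta_\gamma\zeta_b|^2\le0 .$$
So $\zeta_p$ lies in the disk with diameter $[\zeta_\gamma,\zeta_b]$. The spectral theorem gives $\|\hat k(\omega)\|\le\frac12|\zeta_\gamma\zeta_b|$. Using the symmetry $\omega\mapsto\gamma b/\omega$,
$$\int_{\mathbb R}\|\hat k\|\,d\omega\le2\int_0^{\sqrt{\gamma b}}\frac{d\omega}{\sqrt{(\gamma^2+\omega^2)(b^2+\omega^2)}}\le\frac2b\operatorname{arsinh}\sqrt{\frac b\gamma}\le\frac{\log(6+4/\gamma)}{1+\gamma}\le2\pi\beta.\tag{3.1}$$

The last step is the inequality $(1+4/\gamma)^\gamma\ge\frac{4+6\gamma}{4+\gamma}$. For $\gamma\le1$ it follows from $5^\gamma\ge1+\frac54\gamma$. On $[1,2]$ the left side is at least 5 and the right side at most 3. For $\gamma\ge2$ they are at least 9 and at most 6.

*Step 2: a maximal estimate.* Let $z_t=e^{-\gamma t}\Psi_{t,0}\Delta_0$ and $f_t=\mathbf 1_{[0,T]}(t)D_tz_t$. For $t\in[0,T]$, Duhamel's formula and Fourier inversion give
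$$z_t=k_0(t)\Delta_0+\int_0^tk_0(t-s)f_s\,ds+\frac1{2\pi}\int e^{i\omega t}\,\hat k(\omega)\big(\Delta_0+\hat f(\omega)\big)\,d\omega .$$
Define two functions of the neuron:
$$F=|\Delta_0|+\int_0^T|f_s|\,ds,\qquad G=\frac1{2\pi}\int\big|\hat k(\omega)(\Delta_0+\hat f(\omega))\big|\,d\omega .$$
Since $\|\Delta_0+\hat f(\omega)\|\le\|F\|<\infty$, Minkowski's inequality and (3.1) give $\|G\|\le\beta\|F\|$.

*Step 3: Grönwall at each neuron.* Because $0\le k_0\le1$, at almost every neuron
$$|z_t|\le|\Delta_0|+G+\int_0^t|f_s|\,ds,\qquad|f_t|\le a_t|z_t|.$$
The scalar Grönwall inequality gives $F+G\le K(|\Delta_0|+G)$. Hence $\|F\|\le K\|\Delta_0\|+(K-1)\beta\|F\|$. The conclusion follows from $\|z_T\|\le\|F\|+\|G\|$. □

### 3.2 Curvature of One Sign

The construction in Section 4.1 uses both signs of curvature, and the one in Section 4.2 uses many distinct eigenvalues. For small budgets, one of these features is necessary.

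**Proposition 9.** *Suppose $D_t\succeq0$, the budget is at most $\kappa$, and the spectrum of $H$ consists of $q$ points. If $q\kappa<2$, then for every rank of $H$ and every $T$,*
$$\|\Psi_{T,0}\|\le\frac{2+q\kappa}{2-q\kappa}.$$

*Proof.* Let $\|\Delta_0\|=1$ and $f_t=\mathbf 1_{[0,T]}(t)D_t\Delta_t$. Put $W^2=\int\langle f_t,\Delta_t\rangle\,dt$ and $F=\int|f_t|\,dt$. Cauchy–Schwarz gives $\|F\|\le\sqrt\kappa\,W$. By Duhamel's formula and symmetry,
$$W^2=\int\langle f_t,e^{-tH}\Delta_0\rangle\,dt+\frac12\iint\langle f_t,e^{-|t-s|H}f_s\rangle\,ds\,dt .$$
Write $H=\sum_{l\le q}\mu_l\Pi_l$ in terms of its spectral projections. The first term is at most $\|F\|\sum_l\|\Pi_l\Delta_0\|\le\sqrt q\,\|F\|$. Each $e^{-\mu_l|t|}$ is the Fourier transform of a probability measure $\nu_l$, so the second term equals
$$\frac12\sum_l\int\|\Pi_l\hat f\|^2\,d\nu_l\le\frac q2\|F\|^2.$$
Thus $W\le\sqrt{q\kappa}/(1-q\kappa/2)$. Finally, $\|\Delta_T\|^2\le1+2W^2$. □

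## 4 Counterexamples

In both constructions the neurons spend their budgets in sequence. The interaction passes the amplified error forward to neurons whose budget is still unspent.

### 4.1 A Traveling Wave for Every Spectrum

We first treat a discrete model, in which each burst of curvature is followed by projection onto $\ker H$. Fix $\theta\in(0,1)$, and let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$. Define
$$\Theta=\operatorname{diag}(\theta,-\theta),\qquad\iota_j:\mathbb R^2\to\mathbb R^n\oplus\mathbb R^n,\quad\iota_j(u,v)=(ue_j,ve_j).$$
The diagonal matrix $I+\iota_j\Theta\iota_j^\top$ multiplies one coordinate by $1+\theta$ and another by $1-\theta$.

**Proposition 10.** *There are $r>1$, $\varepsilon>0$ and $n_0$, depending only on $\theta$, with the following property. For every even $n\ge n_0$ there is a rank-$n$ orthogonal projection $P$ on $\mathbb R^{2n}$, with diagonal entries $\frac12$, such that*
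$$\max_{0\le j<n}\big\|W_j-P(I+\iota_j\Theta\iota_j^\top)\big\|\le\varepsilon\quad\Longrightarrow\quad\|W_{n-1}\cdots W_0\|\ge\tfrac\varepsilon2\,r^n .$$

The tolerance $\varepsilon$ must not depend on $n$. The following claim ensures this.

**Claim 11.** *Let $M$ be a matrix with an eigenvalue $\mu$ satisfying $|\mu|>r>0$, and suppose $\|(z-M)^{-1}\|\le R$ on $|z|=r$. If $\|M_j-M\|\le1/(2R)$ for $0\le j<n$, then*
$$\|M_{n-1}\cdots M_0\|\ge\frac{r^n}{2R\|M\|}.$$

*Proof.* Let $v_0$ be a unit eigenvector for $\mu$. It may be complex, which does not affect operator norms. Set $v_j=\mu^jv_0$ for $j<0$, $v_{j+1}=M_jv_j$ for $0\le j<n$, and $v_j=0$ for $j>n$. The sequence $w_j=r^{-j}v_j$ is square summable.

The sequence $rw_{j+1}-Mw_j$ equals $(M_j-M)w_j$ for $0\le j<n$, equals $-Mw_n$ for $j=n$, and vanishes otherwise. By Parseval's identity and the resolvent bound,
$$\|w\|_{\ell^2}\le R\,\big\|(rw_{j+1}-Mw_j)_j\big\|_{\ell^2}\le\tfrac12\|w\|_{\ell^2}+R\|M\|\|w_n\| .$$
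Since $\|w\|_{\ell^2}\ge1$, the claim follows. □

*Proof of Proposition 10.*

*Step 1: the projection.* Define the orthogonal matrix $V$ by $Ve_j=e_{j-1}$ for $j\ge1$ and $Ve_0=-e_{n-1}$. Its eigenvalues are $e^{i\omega}$, where $\omega$ ranges over the odd multiples of $\pi/n$ in $(-\pi,\pi)$. The spectral measure of $e_0$ is uniform on them.

Let $Q$ be the function of $V$ that takes the value $-i\operatorname{sgn}\omega$ at $e^{i\omega}$. This is a discrete Hilbert transform. It is real and satisfies $Q^\top=-Q$ and $Q^2=-I$. Therefore
$$P:=\frac12\begin{pmatrix}I&Q\\-Q&I\end{pmatrix}$$
is an orthogonal projection of rank $n$, and it commutes with $U:=V\oplus V$.

*Step 2: the moving frame.* Write $\iota=\iota_0$. Since $U^j\iota_j=\iota$, the matrix
$$U^{j+1}P(I+\iota_j\Theta\iota_j^\top)U^{-j}=UP(I+\iota\Theta\iota^\top)=:M$$
does not depend on $j$, and $\|M\|\le2$. For $|z|>1$, put
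$$A(z)=(z-UP)^{-1}UP\iota,\qquad\Gamma_n(z)=\iota^\top A(z)=\sum_{l\ge1}z^{-l}\,\iota^\top U^lP\iota .$$
Then $z-M=(z-UP)(I-A\Theta\iota^\top)$. So $z-M$ is invertible exactly when the $2\times2$ matrix $I-\Theta\Gamma_n(z)$ is, and in that case
$$(z-M)^{-1}=\big(I+A(I-\Theta\Gamma_n)^{-1}\Theta\iota^\top\big)(z-UP)^{-1}.\tag{4.1}$$

*Step 3: an unstable eigenvalue.* Fix $l\ge1$. We have $\langle e_0,V^le_0\rangle=0$ once $n>l$, and as $n\to\infty$,
$$\langle e_0,V^lQe_0\rangle=\frac1n\sum_\omega\sin(l|\omega|)\longrightarrow\frac{1-(-1)^l}{\pi l}.$$
The coefficients of $\Gamma_n$ have norm at most 1. Hence, locally uniformly on $|z|>1$,
$$\Gamma_n(z)\to g(z)\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad g(z)=\sum_{l\text{ odd}}\frac{z^{-l}}{\pi l}=\frac1\pi\operatorname{artanh}\frac1z .$$
It follows that $\det(I-\Theta\Gamma_n)\to1-\theta^2g^2$. The zeros of this limit in $|z|>1$ are exactly $\pm\mu$, where
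$$\mu=\coth(\pi/\theta)>1.$$

Take $r=\sqrt\mu$. By Hurwitz's theorem, $M$ has an eigenvalue of modulus greater than $r$ for all large even $n$. On $|z|=r$, the matrices $(I-\Theta\Gamma_n)^{-1}$ are uniformly bounded for large $n$, and both $\|A\|$ and $\|(z-UP)^{-1}\|$ are at most $1/(r-1)$. So (4.1) bounds the resolvent by some $R$ depending only on $\theta$.

Set $\varepsilon=1/(2R)$ and apply Claim 11 to $M_j=U^{j+1}W_jU^{-j}$. Their product is $U^nW_{n-1}\cdots W_0$, and $U$ is orthogonal. □

*Proof of Theorem 1(b).* Apply Proposition 10 with $\theta=1-e^{-\kappa}$, so that $|\log(1\pm\theta)|\le\kappa$. Choose $L\ge2$ and $n_1\ge\max(n_0,2)$, depending only on $\kappa$, such that
$$2e^{-L}+\kappa e^\kappa/n_1\le\varepsilon,\qquad\tfrac\varepsilon2\,r^{n_1/2}\ge1.$$

*The blocks.* For each power of two $n\ge n_1$ with $\lambda_{2n}>0$, take a block of $2n$ neurons. Let $H^{(n)}$ be any PSD matrix whose kernel is the range of $P$ and whose nonzero eigenvalues are $\lambda_{n+1},\dots,\lambda_{2n}$. Since $\sum_j\lambda_j\le1$, we have $\|H^{(n)}\|\le1/n$.

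Starting at time 0, the block runs through stages $j=0,\dots,n-1$. In stage $j$, first apply
$$D=\kappa^{-1}\log(I+\iota_j\Theta\iota_j^\top)$$
for time $\kappa$, and then $D=0$ for time $L/\lambda_{2n}$. After the last stage, $D$ stays zero. We have $\|D_t\|\le1$, and each neuron is active once, so the budget is at most $\kappa$.

By Duhamel's formula and the spectral theorem,
$$\|e^{\kappa(D-H^{(n)})}-e^{\kappa D}\|\le\kappa e^\kappa/n,\qquad\|e^{-uH^{(n)}}-P\|\le e^{-L}\quad\text{for }u\ge L/\lambda_{2n}.$$
So the solution map of stage $j$ is within $\varepsilon$ of $P(I+\iota_j\Theta\iota_j^\top)$, even if the last stage is prolonged. Proposition 10 gives
$$\|\Psi^{(n)}_{T,0}\|\ge r^{n/2}\qquad\text{for all }T\ge(\kappa+L)\,n/\lambda_{2n}.\tag{4.2}$$

*The system.* The blocks use disjoint sets of eigenvalue indices. Give each unused positive $\lambda_j$ its own neuron with $D=0$. The direct sum is a matrix $(H_{ij})$ on $\ell^2$ with the required spectrum and positive diagonal.

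Put $\rho(i)=H_{ii}/\operatorname{tr}H$. The isometry $v_i\mapsto v_i/\sqrt{\rho(i)}$ onto $L^2(\rho)$ preserves $D_t$ and turns $H$ into the kernel $H_{ij}/\sqrt{\rho(i)\rho(j)}$. Since $|H_{ij}|^2\le H_{ii}H_{jj}$, this kernel is bounded by $\operatorname{tr}H\le1$.

*The growth.* Suppose $k=\mathsf h(T)\ge2(\kappa+L)n_1$. Let $n$ be the largest power of two not exceeding $k/(\kappa+L)$. Then $n\ge n_1$ and $2n\le k$, so $\lambda_{2n}\ge\lambda_k\ge k/T$. Thus (4.2) applies, and
$$\log\|\Psi_{T,0}\|\ge\frac{\log r}{4(\kappa+L)}\,\mathsf h(T).\qquad\square$$

### 4.2 A Traveling Wave with Nonnegative Curvature

The following proposition completes the proof of Theorem 3. Its local Hessians follow the same schedule as the stable example in Section 2.2. The growth comes from changing $H$.

**Proposition 12.** *For all $\kappa,\tau>0$, there is a sequence of finite systems with $d=1$, $D_t\ge0$, budget at most $\kappa$ and constant $H$, together with horizons satisfying $T\|H\|\le\tau$, along which $\liminf\|\Psi_{T,0}\|\ge e^{\gamma_\kappa\tau}$.*

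*Proof.* Write $K=e^\kappa$ and $\gamma=\gamma_\kappa$.

*Step 1: an exact solution on the line.* Let $p(\omega)$ be $|\omega|$ clipped to $[\gamma,\gamma+1]$. Let $H$ be the Fourier multiplier on $L^2(\mathbb R)$ with the even symbol $p-\gamma$, so that $0\preceq H\preceq I$. Define a real function $\varphi\in L^2(\mathbb R)$ by
$$\hat\varphi(\omega)=\frac1{i\omega+p(\omega)},\qquad\text{that is,}\qquad\varphi'+\gamma\varphi+H\varphi=\delta_0 .$$
The function $\psi(u)=\varphi(u)-e^{-\gamma u}\mathbf 1_{u\ge0}$ has a bounded Fourier transform that is $O(\omega^{-2})$ at infinity. So $\psi$ is locally absolutely continuous, and Fourier inversion gives
$$\begin{aligned}\varphi(0^-)=\psi(0)&=\frac1\pi\int_0^\infty\Big(\frac p{p^2+\omega^2}-\frac\gamma{\gamma^2+\omega^2}\Big)d\omega\\&=\frac1\pi\Big(\frac\pi4+\frac12\log\frac{\gamma+1}\gamma+\frac\pi4-\frac\pi2\Big)=\frac1{K-1}.\end{aligned}$$
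The last equality is the definition of $\gamma_\kappa$. Hence $\varphi(0^+)=\varphi(0^-)+1=K\varphi(0^-)$.

Set $\Delta_t(x)=e^{\gamma t}\varphi(t-x)$. This function solves $\partial_t\Delta=-H\Delta$ for $t\ne x$, and its value at $x$ is multiplied by $K$ at time $t=x$. Equivalently,
$$\Delta_t=J_{t,0}\Delta_0-\int_0^tJ_{t,s}H\Delta_s\,ds,\qquad J_{t,s}(x):=K^{\mathbf 1(s<x\le t)}.\tag{4.3}$$
Moreover, $\|\Delta_t\|=e^{\gamma t}\|\Delta_0\|$.

*Step 2: finitely many neurons.* Divide $[-n,n)$ into $N=2n^2$ cells of length $1/n$. Let $E_n$ be the orthogonal projection onto the span of their indicators. Put
$$H^n=E_nHE_n,\qquad D^n_t(x)=n\kappa\,\mathbf 1(t\text{ and }x\text{ lie in the same cell}).$$
The budget is $\kappa$. The solution $\Delta^n$ started from $E_n\Delta_0$ stays in the range of $E_n$, and satisfies (4.3) with $H^n$ and the solution map $J^n$ of $D^n$.

We have $1\le J^n_{t,s}\le K$, and $J^n_{t,s}(x)\to J_{t,s}(x)$ for $x\notin\{s,t\}$. Thus $J^n_{t,s}\to J_{t,s}$ and $H^n\to H$ strongly. Subtracting the two integral equations gives
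$$\|\Delta^n_t-\Delta_t\|\le\delta_n(t)+K\int_0^t\|\Delta^n_s-\Delta_s\|\,ds,$$
where
$$\delta_n(t)=\|(J^n_{t,0}E_n-J_{t,0})\Delta_0\|+\int_0^t\|(J^n_{t,s}H^n-J_{t,s}H)\Delta_s\|\,ds .$$
The functions $\delta_n$ are uniformly bounded on $[0,\tau]$ and tend to zero pointwise. Grönwall's inequality and dominated convergence give $\Delta^n_\tau\to\Delta_\tau$. Hence $\|\Delta^n_\tau\|/\|\Delta^n_0\|\to e^{\gamma\tau}$.

*Step 3: normalization.* Regard the cells as $N$ neurons with the uniform measure. The kernel of $H^n$ is then bounded by $N$. Divide both $D^n$ and $H^n$ by $B=\max(N,n\kappa)$ and slow time by the same factor. The result is a system with the same budget and the same solution map at time $T=B\tau$, and it satisfies $T\|H^n/B\|\le\tau$. □
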